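# Approximating determinants of real $H$-matrices in $\widetilde O(m+n^{1.49})$ operations, with an application to counting spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that approximates the determinant of a real $H$-matrix of order $n$ with $m$ nonzero entries within a factor $e^{\pm\varepsilon}$, using $\widetilde O(m+n^{61/41}\varepsilon^{-40/41})$ arithmetic operations. The hidden factors are polylogarithmic in $n$, $1/\varepsilon$ and a given bound on the inverse of the normalized comparison matrix. For $SDD_1$ matrices this bound is explicit in the entries. No symmetry is assumed. The exponent $61/41<1.488$ is new even for graph Laplacians, for which the best previous bound at fixed accuracy was about $m+n^{3/2}$. The proof combines a new chain of Schur complements, random walks and fast matrix multiplication. We apply the result to counting spanning trees and directed Eulerian tours.

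## 1 Introduction

The determinant approximation problem asks, for a nonsingular $A\in\mathbb R^{n\times n}$ with $m$ nonzero entries and for $0<\varepsilon<1$, for a number $\Theta$ such that
$$
\bigl|\Theta-\log|\det A|\bigr|\le\varepsilon. \tag{1.1}
$$
Its instances with diagonally dominant $A$ include counting spanning trees, counting directed Eulerian tours, and normalizing Gaussian Markov fields with dominant precision matrices.

Write $A(\alpha,\beta)$ for the submatrix with rows $\alpha$ and columns $\beta$, and put $A(\alpha)=A(\alpha,\alpha)$. The usual starting point is Schur's formula
$$
\det A=\det A(\alpha)\,\det(A/\alpha),\qquad A/\alpha=A(\bar\alpha)-A(\bar\alpha,\alpha)A(\alpha)^{-1}A(\alpha,\bar\alpha).
$$
Hu, Liu and Zeng [1] applied it to the $SDD_1$ matrices of Peña [2]. They control each pivot by a comparison vector, which they call a prior construction, and obtain two-sided determinant bounds computable in $O(m)$ operations. Their motivation is the cost of computing a large determinant directly. However, the ratio of the two bounds can be exponential in $n$, as direct sums show. This raises the question of how cheaply one can achieve the accuracy (1.1).

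For graph Laplacians, Durfee, Peebles, Peng and Rao [3] obtained time $\widetilde O(n^2\varepsilon^{-2})$ through determinant-preserving sparsifiers with about $n^{3/2}$ edges. At fixed accuracy, and up to lower-order factors, this was improved to $m+n^{15/8}$ by Chu et al. [4], to $m^{3/2}$ for sparse graphs by Liu, Peng and Yang [5], and recently to $m+n^{3/2}$ by Li and Yang [6]. The last bound matches the size of those sparsifiers. All four results require symmetry.

In this paper we go below the exponent $3/2$ and remove the symmetry assumption. Write $A=\operatorname{diag}(A)(I-B)$, and suppose that a number
$$
\kappa\ge\|(I-|B|)^{-1}\|_\infty \tag{1.2}
$$
is given. The symbol $\widetilde O$ hides powers of $\log(n\kappa/\varepsilon)$. Let $\omega\in[2,3]$ be any constant such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. One may take $\omega=12/5$ [7]. We prove the following.

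- For every real $H$-matrix, (1.1) can be achieved with probability at least $3/4$ in
$$
\widetilde O\Bigl(m+n\,(n/\varepsilon^2)^{12/(27-\omega)}\Bigr)
$$
arithmetic operations. Every $\omega<3$ gives an exponent of $n$ below $3/2$, and $\omega=12/5$ gives $61/41$.

- The same bound holds for real $SDD_1$ matrices with an explicit $\kappa$, for spanning trees of graphs with polynomially bounded weights, and for Eulerian tours of directed graphs.

- As a by-product, $\widetilde O((mn/\varepsilon)^{2/3})$ operations also suffice. This is better for very sparse matrices.

Several ingredients have earlier sources. The triangular matrix in Section 3 is a factorized sparse approximate inverse [8], a device used for determinants by Reusken [9]. Shortcutting walks by linear solves comes from spanning tree sampling [10, 11]. Lemma 4.1 uses the sparse multiplication method of Yuster and Zwick [12], and sampling was combined with fast multiplication for triangle counting by Tětek [13]. The centering in Lemma 4.2 is related to the resistance decompositions of [14]. Identity (5.4) is the classical adjoint error correction [15].

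Section 2 collects definitions and known tools. Section 3 builds a chain of strongly dominant Schur complements that can be explored by short walks. Section 4 gives two trace estimators, which Section 5 uses to estimate the trace of the inverse of a Schur complement. Section 6 proves the main theorem and its applications.

## 2 Preliminaries

Matrix and vector inequalities are entrywise. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of $S$, and $e_a$ for a unit vector. Vectors defined on a subset are extended by zero.

**Definition 2.1.** A real matrix $A=\operatorname{diag}(A)(I-B)$ with nonzero diagonal is an *$H$-matrix* if the spectral radius of $|B|$ is less than $1$. It is an *$M$-matrix* if, in addition, its diagonal is positive and $B\ge0$.

An $M$-matrix has a nonnegative inverse, and its principal submatrices are $M$-matrices.

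**Definition 2.2** ([2]). Put $r_i=\sum_j|b_{ij}|$ and $r_i'=\sum_j|b_{ij}|\min\{1,r_j\}$. Then $A$ is an *$SDD_1$ matrix* if $r_i'<1$ for all $i$.

Time is measured in unit-cost operations on real numbers, including the generation of random numbers. Put $\lambda=\lceil\log_2(n\kappa/\varepsilon)\rceil+4$. A positive number is *moderate* if it lies between $2^{-O(\lambda)}$ and $2^{O(\lambda)}$. *With high probability* means with failure probability at most $2^{-c\lambda}$, for a constant $c$ as large as needed. Expected times and mean square errors are taken after discarding such failure events. Sparse matrices are stored so that looking up an entry, or sampling from a row or column, takes $\widetilde O(1)$ time.

**Lemma 2.1** ([16, Theorem 2], with the solver of [17]). *Let $Q\ge0$ have spectral radius less than $1$, and suppose that $I-Q$ has $k$ nonzero entries. Suppose that its order and a given bound on $\|(I-Q)^{-1}\|_\infty$ are moderate. For moderate $\zeta$, a system in $I-Q$ or its transpose can be solved with relative residual $\zeta$ in expected time $\widetilde O(k)$.*

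The residual can be checked and the call repeated, so we regard the output as always correct. Sections 3 and 5 are written with exact solutions. The effect of $\zeta$ is treated in the proof of Theorem 6.1.

**Definition 2.3.** An $M$-matrix $L$ with index set $V$ is *balanced* if $L\mathbf 1\ge0$ and $L^T\mathbf 1\ge0$.

For such a matrix, adjoin a vertex $0$ at which all vectors vanish. Define weights $w_{uv}=-L_{uv}$ for distinct $u,v\in V$, together with $w_{u0}=(L\mathbf 1)_u$ and $w_{0v}=(L^T\mathbf 1)_v$. The resulting weighted digraph is Eulerian, and
$$
x^TLy=\sum_{u,v}w_{uv}\,x(u)\bigl(y(u)-y(v)\bigr),\qquad
\|f\|_L^2:=f^TLf=\tfrac12\sum_{u,v}w_{uv}\bigl(f(u)-f(v)\bigr)^2. \tag{2.1}
$$
Deleting the vertex $0$ in the Eulerian sparsification theorem gives the next statement.

**Lemma 2.2** ([18]). *Let $L$ be balanced, of order at most $N$, with $k$ nonzero entries and moderate nonzero weights. Let $\eta<1$ be moderate. In time $\widetilde O(k+N\eta^{-2})$ one finds, with high probability, a balanced $L'$ with $\widetilde O(N\eta^{-2})$ nonzero entries such that*
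$$
|f^T(L'-L)f'|\le\eta\|f\|_L\|f'\|_L\quad\text{for all }f,f'.
$$

The following is a form of Kac's moment inequality.

**Lemma 2.3.** *Let $c_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $\mathbb E[\sum_{s\ge t}c_s\mid\mathcal F_t]\le b$ for all $t$. Then $\mathbb E(\sum_t c_t)^k\le k!\,b^{k-1}\,\mathbb E\sum_t c_t$ for every integer $k\ge1$.*

*Proof.* Bound the power by $k!\sum_{t_1\le\dots\le t_k}c_{t_1}\cdots c_{t_k}$, and sum out $t_k,\dots,t_2$ by conditioning. ∎

The next lemma is a prior construction in the sense of [1], with a constant comparison vector.

**Lemma 2.4.** *Let $M$ be an $M$-matrix with $M\mathbf 1\ge0$, and let $a\in\Omega$. Put*
$$
y=M^{-1}e_a,\qquad y^0=M(\Omega)^{-1}e_a,\qquad q=e_a-My^0.
$$
*Suppose that $y\le\theta$ outside $\Omega$, where $\theta\ge0$. Then $q\ge0$, $q$ vanishes on $\Omega$, and*
$$
0\le y-y^0=M^{-1}q\le\theta\mathbf 1.
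$$
*If $M$ is balanced, then also $\mathbf 1^Tq\le1$ and $\|y-y^0\|_M^2\le\theta$.*

*Proof.* The vector $q$ vanishes on $\Omega$ and equals $-M(\bar\Omega,\Omega)y^0\ge0$ outside it. The vector $z=\theta\mathbf 1-(y-y^0)$ is nonnegative outside $\Omega$ and satisfies $Mz\ge0$ on $\Omega$. Hence $M(\Omega)z|_\Omega\ge0$, and so $z\ge0$. Finally, $\mathbf 1^Tq=1-(M^T\mathbf 1)^Ty^0$ and $\|y-y^0\|_M^2=q^T(y-y^0)$. ∎

**Lemma 2.5.** *In expected time $\widetilde O(m)$, problem (1.1) for a real $H$-matrix reduces to estimating $\log\det(I-P)$ within $\varepsilon/2$ for two matrices $P$. Each has order at most $2n$, has $O(m)$ nonzero entries, and satisfies*
$$
P\ge0,\qquad P\mathbf 1\le\Bigl(1-\frac1{3\kappa}\Bigr)\mathbf 1. \tag{2.2}
$$

*Proof.* Let $B^\pm$ be the positive and negative parts of $B$. Gremban's lift [19]
$$
\widehat B=\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix}
$$
is similar to $|B|\oplus B$. Thus $\det(I-B)=\det(I-\widehat B)/\det(I-|B|)>0$. The vector $\widehat B^k\mathbf 1$ consists of two copies of $|B|^k\mathbf 1$, so $\|(I-Q)^{-1}\|_\infty\le\kappa$ for both $Q=|B|$ and $Q=\widehat B$.

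For each $Q$, use Lemma 2.1 to find $z$ with $\frac12\mathbf 1\le(I-Q)z\le\frac32\mathbf 1$. Then $0<z\le\frac32\kappa\mathbf 1$, and $P=\operatorname{diag}(z)^{-1}Q\operatorname{diag}(z)$ satisfies (2.2). ∎

## 3 Shortcut construction for Schur complements

Let $P$ be of order $n$ and satisfy (2.2), and let $I-P$ have $m$ nonzero entries. The *$P$-walk* moves from $u$ to $v$ with probability $P_{uv}$ and dies with the remaining probability. The walk *in $V$* is also killed on leaving $V$.

Let $h_J^V(v)$ be the probability that the walk in $V$ started at $v$ visits $J$, time zero included. This vector is found by one linear solve. The expected number of distinct vertices visited is
$$
k^V(v)=\sum_{b\in V}h_b^V(v).
$$
The *volume* of a set is the number of nonzero entries of $I-P$ in its rows and columns.

**Lemma 3.1.** *Let $S\subseteq V$ and $0<\theta<1$. Suppose that $\sum_{b\in S}h_b^V\le W\mathbf 1$, where $W\ge1$. In expected time $\widetilde O(mW/\theta)$ one finds sets $\Omega_b$, $b\in S$, of total volume $\widetilde O(mW/\theta)$, such that*
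$$
\{h_b^V>\theta\}\subseteq\Omega_b\subseteq\{h_b^V>\theta/(2\lambda)\}.
$$

*Proof.* Bisect $S$ repeatedly to form a binary tree with at most $\lambda$ levels. At a node $J\subseteq S$, let $\Omega'$ be the set assigned to its parent, with $\Omega'=V$ at the root. Compute $h_J^{\Omega'}$, and assign to $J$ any set $\Omega_J$ with
$$
\{h_J^{\Omega'}>\theta/\lambda\}\subseteq\Omega_J\subseteq\{h_J^{\Omega'}>\theta/(2\lambda)\}.
$$
For $b\in J$, stopping the walk when it leaves $\Omega_J$ gives $h_b^{\Omega'}\le h_b^{\Omega_J}+\theta/\lambda$. Adding these inequalities along the branch to the leaf $b$ shows that $h_b^V\le\theta$ outside $\Omega_b$.

If $v\in\Omega_J$, then $\sum_{b\in J}h_b^V(v)>\theta/(2\lambda)$. This gives the second inclusion. It also shows that each $v$ lies in at most $2\lambda W/\theta$ sets on each level, which bounds the volume and the time. ∎

We now construct sets $[n]=V_0\supseteq V_1\supseteq\cdots$. For the rest of this section, put
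$$
\theta=\lambda^{-4},\qquad \beta=\theta/(2\lambda),\qquad \gamma=\lambda^{-8}.
$$
There is one *phase* for each value $\ell=n,n/2,n/4,\dots$ with $\ell\ge1$. Each phase consists of $\lceil c_0\lambda/\gamma\rceil$ *rounds*, where $c_0$ is a large constant. The total number of rounds is $J=O(\lambda^2/\gamma)$. Round $j$, in the phase with parameter $\ell$, has three steps. All hitting probabilities in it refer to $V_j$.

1. Put each vertex of $V_j$ into a set $C$, independently with probability $\rho=\gamma/\ell$.
2. Choose $S_j\subseteq C$ that contains every $b\in C$ with $h_{C\setminus b}(b)\le\beta/(2\lambda)$ and no $b$ with $h_{C\setminus b}(b)>\beta$.
3. Find $\Omega_b\subseteq V_j$ for $b\in S_j$ by Lemma 3.1, and put $V_{j+1}=V_j\setminus S_j$.

To perform step 2, label the vertices by $\lambda$ bits. For each bit position, take the probability of reaching from $b$ a vertex of $C$ that differs from $b$ in that position. The sum of these $\lambda$ numbers lies between $h_{C\setminus b}(b)$ and $\lambda h_{C\setminus b}(b)$, and $2\lambda$ solves give it for all $b$. Keep $b$ when the sum is at most $3\beta/4$.

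By step 2 and Lemma 3.1, every $b\in S_j$ satisfies
$$
\Omega_b\cap S_j=\{b\},\qquad
\mathbb P_b(\text{the walk in }V_j\text{ visits }S_j\text{ on or after leaving }\Omega_b)\le2\theta. \tag{3.1}
$$

Write $k_j=k^{V_j}$, and suppose that $k_j\le\ell$. Then $\mathbb E\,h_{C\setminus b}(b)\le\rho\ell=\gamma$. By Markov's inequality, a given member of $C$ is rejected with probability at most $2\lambda\gamma/\beta=4\lambda^{-2}$. Hence, for any fixed list of $K$ distinct vertices of $V_j$ and any $b$ on it,
$$
\rho\,(1-\rho K-4\lambda^{-2})\le\mathbb P(b\text{ is the first listed vertex in }S_j)\le\rho. \tag{3.2}
$$

**Lemma 3.2.** *With high probability, $k_j\le\ell$ throughout the phase with parameter $\ell$, for every phase, and $V_J=\emptyset$.*

*Proof.* Initially $k_0\le n$, and $k_j$ decreases with $j$. Suppose that the bound holds at the start of a phase, and put $K=\lceil\ell/4\rceil\le\ell$.

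Fix a path that visits at least $K$ distinct vertices, and let $F$ consist of the first $K$ of them. While $F$ is intact, (3.2) shows that each round removes one of its vertices with probability at least $K\rho/2\ge\gamma/8$. So $F$ survives the phase with probability at most $e^{-c_0\lambda/8}$.

At the end of the phase, $k(v)$ is at most $K-1$ plus $n$ times the probability, over the path from $v$, that $F$ ex?ists and has survived. By Markov's inequality and a union bound, with high probability this last term is at most $1/4$ for every $v$. Thus $k<\ell/2$. After the last phase $k<1$, which forces $V_J=\emptyset$. ∎

For each $b$, put $z_b^T=e_b^T(I-P(\Omega_b))^{-1}$, and let $Z$ be the matrix with these rows. Let row $b$ of $P'$ be the distribution of the first vertex outside $\Omega_b$ on the $P$-walk from $b$. Then
$$
Z(I-P)=I-P'. \tag{3.3}
$$
By (3.1), $Z$ is triangular when the indices are ordered by rounds.

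**Example 1.** Let $P=(1-\delta)\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Its walk has expected length $1/\delta$, although it visits at most two vertices. With $\Omega_1=\{1,2\}$ and $\Omega_2=\{2\}$ we get
$$
P'=\begin{pmatrix}0&0\\1-\delta&0\end{pmatrix},\qquad \det Z=\frac1{2\delta-\delta^2}.
$$
The $P'$-walk has length at most two.

We show that in general the length of the $P'$-walk is bounded, on average, by a constant times the number of distinct vertices on the $P$-walk.

Cut the $P$-walk in $V_j$ as follows. Segment $0$ starts at $u_0=v$ and runs until the walk leaves $V_{j+1}$. If the walk is then at some $b\in S_j$, count one *landing* and skip forward to the first position $u_1$ outside $\Omega_b$. Segment $1$ starts there, and so on. Segments may be empty. Let $\Lambda$ be the number of landings. For $f$ supported in $V_{j+1}$, define
$$
(\Gamma_jf)(v)=\mathbb E_v\Bigl[\Lambda+\sum_{i=0}^{\Lambda}f(u_i)\Bigr].
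$$
This map is affine and monotone, and it is determined by rounds $0,\dots,j$.

**Lemma 3.3.** *Suppose that $k_j\le\ell$. Then, averaging over round $j$,*
$$
\mathbb E\,\Gamma_jk_{j+1}\le\bigl(1+O(\gamma\lambda^{-2})\bigr)k_j.
$$

*Proof.* Let $K$ be the number of distinct vertices on the whole path, and $K^{(i)}$ the number on segment $i$. Then $(\Gamma_jk_{j+1})(v)=\mathbb E_vM$, where $M=\Lambda+\sum_iK^{(i)}$. Lemma 2.3, applied to first visits, gives
$$
\mathbb E_vK^r\le r!\,\ell^{r-1}k_j(v). \tag{3.4}
$$

For a vertex $b$ on the path, let $K_b^-$ count the distinct vertices before its first visit, and let $K_b^+$ count those after its last visit. As $b$ varies, each of these numbers runs through $0,\dots,K-1$. Therefore $\Delta_b=K_b^-+K_b^++1-K$ satisfies
$$
\sum_b\Delta_b=0,\qquad |\Delta_b|\le K.
$$
If $\Lambda=0$, then $M=K$. If there is exactly one landing, at $b$, then segment $1$ follows the last visit to $b$, so $M\le K+\Delta_b$. In all cases,
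$$
M\le K+\sum_b\Delta_b\,\mathbf 1\{b\text{ is the first landing}\}
+\mathbf 1\{\Lambda\ge2\}\Bigl(\Lambda-1+\sum_{i\ge1}K^{(i)}\Bigr).
$$

Fix the path and average over the round. By (3.2) and $\sum_b\Delta_b=0$, the middle term has mean at most $\rho K^2(\rho K+4\lambda^{-2})$. By (3.4), its full expectation is at most $(6\gamma^2+8\gamma\lambda^{-2})k_j(v)$.

For the last term, fix the round and condition on the path up to its first landing. By (3.1), (3.4) and the Cauchy–Schwarz inequality, the conditional mean is at most
$$
\sqrt{2\ell^2\cdot2\theta}+\sum_{i\ge2}(2\theta)^{i-1}(1+\ell)=O(\ell\lambda^{-2}).
$$
A first landing occurs with overall probability at most $\rho k_j(v)$. So this term also contributes $O(\gamma\lambda^{-2})k_j(v)$. ∎

**Theorem 3.1.** *Let $P$ satisfy (2.2). The construction takes expected time $\widetilde O(m)$. There is a number $N=O(Jn)$, with $N\ge n$, such that the following hold with probability at least $0.98$.*

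*(i) The matrix $P'$ satisfies (2.2), has $\widetilde O(m)$ nonzero entries, and*
$$
\det(I-P)=\det(I-P')\Big/\prod_bz_b(b).
$$

*(ii) For each $j$, the Schur complement $(I-P'(V_j))/V_{j+1}$ equals $I-R_j$, where $R_j\ge0$ and $\|R_j\|_\infty\le1/4$.*

*(iii) For each $j$, the matrix $G=(I-P'(V_j))^{-1}$ and the set $S=S_j$ satisfy*
$$
G\mathbf 1_S\le2\cdot\mathbf 1,\qquad \mathbf 1_S^TG\mathbf 1\le N,\qquad |S|\,\mathbf 1^TG\mathbf 1\le N^2. \tag{3.5}
$$

*Proof.* In each round, $\sum_{b\in C}h_b(v)$ is a sum of independent $[0,1]$-valued variables with mean at most $\gamma$. With high probability it is $O(\lambda)$ for every $v$. Lemma 3.1 then bounds the time and the total volume of the sets $\Omega_b$, and hence the number of entries of $P'$. Row sums cannot increase in passing from $P$ to $P'$. Now (3.3) gives (i).

The $P'$-walk is a subsequence of the $P$-walk. Since $\Omega_b\subseteq V_i$ for $b\in V_i$, the two walks leave each $V_i$ at the same vertex. Thus the visits to $S_j$ of the $P'$-walk in $V_j$ are exactly the landings, and $R_j$ is the transition matrix between successive landings. By (3.1), $\|R_j\|_\infty\le2\theta$. This proves (ii) and the first inequality in (3.5).

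Put $\tau_j=(I-P'(V_j))^{-1}\mathbf 1$. The same coupling gives $\tau_j=\Gamma_j\tau_{j+1}$. Redefine all $\tau_j$ to be zero if the event in Lemma 3.2 fails, so that $\tau_j\le\Gamma_j\tau_{j+1}$ always. We have $\Gamma_j(\alpha f)\le\alpha\Gamma_jf$ for $\alpha\ge1$. Backward induction with Lemma 3.3 therefore gives
$$
\mathbb E[\tau_j\mid\text{rounds before }j]\le\bigl(1+O(\gamma\lambda^{-2})\bigr)^{J-j}k_j=O(k_j).
$$
Consequently $\mathbb E\,\mathbf 1^T\tau_j=O(n\ell)$.

For $b\in S_j$, (3.1) gives $(\Gamma_jk_{j+1})(b)\le4\ell$. Since $\mathbb E|S_j|\le n/\ell$, we also get $\mathbb E\,\mathbf 1_{S_j}^T\tau_j=O(n)$. Take $N$ to be a large constant times $Jn$. By Markov's inequality and a union bound, with probability at least $0.99$,
$$
\mathbf 1^T\tau_j\le N\ell,\qquad |S_j|\le N/\ell,\qquad \mathbf 1_{S_j}^T\tau_j\le N
$$
in every round. This proves (iii). ∎

## 4 Two estimators for the trace of a triple product

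Fix a moderate integer $T\ge1$, and put
$$
g=T^{(3-\omega)/12}\le T^{1/12}.
$$
The exponent $3/2$ corresponds to variance $N/T^2$ at cost $NT$. Our aim is to gain a factor $g$ in the variance. The first estimator obtains its gain from fast multiplication.

**Lemma 4.1.** *Let $X,P,Y$ be nonnegative matrices with dimensions at most $N$, row sums at most $1$, and $k$ nonzero entries in all. In expected time $\widetilde O(k+NT)$ one obtains an unbiased estimate of $\operatorname{tr}(XPY)$ with variance $\widetilde O(N/(g^3T^2))$.*

*Proof.* Pad the matrices to order $N$. Split each into classes indexed by powers of two. For $d<T$, class $d$ contains the entries in $(1/(2d),1/d]$, and so has fewer than $2d$ entries per row. The first $d\ge T$ indexes all remaining entries.

It suffices to treat each of the $\widetilde O(1)$ triples of classes. Rotate the trace so that the last factor has the largest index. Call the factors $X,P,Y$ again, with indices $d_1,d,D$.

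For a set $\mathcal R$ of pairs, consider the following experiment. Choose $a$ uniformly, then $u$ with probability $X_{au}$, then $v$ with probability $P_{uv}$. Return $Y_{va}$ times the number of rows of $X$ if all choices succeed and $(a,u)\in\mathcal R$. Otherwise return $0$. The mean of $NT$ trials is unbiased for $\sum_{\mathcal R}X_{au}(PY)_{ua}$, and has variance
$$
O\Bigl(\frac1T\sum_{(a,u)\in\mathcal R}X_{au}\sum_vP_{uv}Y_{va}^2\Bigr). \tag{4.1}
$$

If $D\ge T^{2/3}$, let $\mathcal R$ contain all pairs. The variance is then $O(NT^{-7/3})$, which suffices. If $D<T^{2/3}$ and $d_1d\le T$, enumerate the $O(NT)$ paths $a\to u\to v$ and compute the trace exactly.

In the remaining case, $\sqrt T<D<T^{2/3}$ and $\sqrt D<T/D<d\le D$. Split the columns of $Y$ into pieces with at most $2D$ entries, duplicating the corresponding rows of $X$. This preserves the trace and leaves at most $2N$ columns. Put
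$$
F=D^{3/2}d^{\omega/2},\qquad \Delta=d^{\omega/2}D^{-1/2}\in[1,d],\qquad \rho=T/F\le1.
$$
Mark each row index $z$ of $Y$ independently with probability $\rho$. For a marked $z$, let $A_z=\{a:Y_{za}>0\}$, and divide $\{u:P_{uz}>0\}$ into as few groups of size at most $d$ as possible. The expected total number of groups is at most $3\rho N$.

For each such group $U$, compute the product of $P(U,\cdot)$ and $Y(\cdot,A_z)$. These factors have at most $2d^2$ and $4D^2$ nonzero entries.

- The columns of $P(U,\cdot)$ with at most $\Delta$ entries are handled directly, at cost $O(\Delta D^2)=O(F)$.
- There are at most $2d^2/\Delta$ other columns. They require $O(D/\Delta)$ products of $d\times d$ matrices, at cost $O(Dd^\omega/\Delta)=O(F)$.

The expected total cost, including lookups, is $\widetilde O(NT)$.

We now know $(PY)_{ua}$ whenever $P_{uz}Y_{za}>0$ for some marked $z$. Sum the contributions of these pairs exactly, and let $\mathcal R$ consist of the other pairs. A pair with $t$ nonzero terms $P_{uv}Y_{va}$ lies in $\mathcal R$ with probability $(1-\rho)^t$. Its inner sum in (4.1) is at most $t/(dD^2)$. Since $t(1-\rho)^t\le1/\rho$, the expected variance is
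$$
O\Bigl(\frac{N}{T\rho\,dD^2}\Bigr)
=O\Bigl(\frac{N d^{\omega/2-1}}{T^2D^{1/2}}\Bigr)
=O\Bigl(\frac{N}{T^2D^{(3-\omega)/2}}\Bigr)
=O\Bigl(\frac N{g^3T^2}\Bigr).\qquad∎
$$

The second estimator is effective when the outer factors have small norms in the sense of (2.1).

**Lemma 4.2.** *Let $L$ be balanced, with moderate order and moderate nonzero weights. Let $(x_a)$ and $(y_a)$ be families of vectors, and suppose that $L$ and these vectors have $k$ nonzero entries in all. Put*
$$
E_x=\sum_a\|x_a\|_L^2,\qquad E_y=\sum_a\|y_a\|_L^2.
$$
*For any integer $M\ge1$, the sum $\sum_ax_a^TLy_a$ can be estimated in time $\widetilde O(k+M)$ with mean square error $\widetilde O(E_xE_y/M)$.*

*Proof.* We may assume that $E_x>0$. Put $X_u=(x_a(u))_a$ and $Y_u=(y_a(u))_a$. By the Johnson–Lindenstrauss lemma, a random projection into dimension $d=O(\lambda)$ preserves all distances between the $X_u$ within a factor $2$, with high probability.

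Let $l_{uv}$ be the projected length of the edge $uv$, and put $\bar l^2=\sum w_{uv}l_{uv}^2/\sum w_{uv}$. The *scale* of an edge is the least power of two that is at least $\max\{l_{uv},\bar l\}$. Since the weights are moderate, there are $O(\lambda)$ scales.

For each scale $h$, take $O(\lambda)$ independently shifted cubic grids of side $2\sqrt d\,h$. One grid separates the ends of an edge of scale $h$ with probability at most $1/2$. So, with high probability, every edge can be assigned to a cell of its scale that contains both ends.

In each cell, choose as center a vertex $c$ for which $X_c$ has the fewest nonzero entries. Write $c=c(u,v)$ for the center assigned to $uv$. A cell has diameter $2dh$, so
$$
\Sigma:=\sum_{u,v}w_{uv}\|X_u-X_c\|_2^2=O(\lambda^2E_x).
$$
By (2.1),
$$
\sum_ax_a^TLy_a=\sum_{u,v}w_{uv}\langle X_c,Y_u-Y_v\rangle+\sum_{u,v}w_{uv}\langle X_u-X_c,Y_u-Y_v\rangle.
$$
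Each vertex belongs to $O(\lambda^2)$ cells. After collecting the coefficient of each $\langle X_c,Y_u\rangle$, we can therefore compute the first sum exactly in time $\widetilde O(k)$. By the choice of centers, we can list all the vectors $X_u-X_c$ in the same time.

If $\Sigma=0$, the second sum vanishes. Otherwise, sample $(u,v,a)$ with probability $w_{uv}(X_u-X_c)_a^2/\Sigma$, and return
$$
\Sigma\,\frac{(Y_u-Y_v)_a}{(X_u-X_c)_a}.
$$
This is unbiased for the second sum, and its second moment is at most $2\Sigma E_y$. Average $M$ samples. ∎

## 5 The trace of the inverse of a Schur complement

In this section $P$ is indexed by a set $V$, the matrix $I-P$ has $m'$ nonzero entries, and $G=(I-P)^{-1}$. For $S\subseteq V$, the matrix $G(S)$ is the inverse of the Schur complement of $I-P$ onto $S$.

**Definition 5.1.** The triple $(P,S,N)$ is *admissible* if $P$ satisfies (2.2), its nonzero entries are moderate, $|V|\le n\le N\le2^{O(\lambda)}$, and (3.5) holds.

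Admissibility passes to subsets of $S$. Fix an admissible triple with $s=|S|\ge1$, and put
$$
\mu=N/s,\qquad \sigma_0=\mathbf 1_S+\mu^{-1}\mathbf 1.
$$
One solve gives a vector $\pi$ such that $\sigma=(I-P)^T\pi$ lies between $\sigma_0$ and $2\sigma_0$. Define
$$
\Pi=\operatorname{diag}(\pi),\quad L=\Pi(I-P),\quad H=L^{-1},\quad x_a=H^Te_a,\quad y_a=He_a.
$$
Then $L$ is balanced with moderate nonzero weights, $L^T\mathbf 1=\sigma$, and $G_{aa}=\pi_aH_{aa}$.

From $\pi=G^T\sigma$ we get $\pi_v\ge\sigma_vG_{vv}$. In particular, $\pi_a\ge1$ on $S$. Together with (3.5), this gives
$$
H_{vv}\le\mu,\quad \sum_{a\in S}x_a\le\mathbf 1,\quad \sum_{a\in S}y_a\le2\cdot\mathbf 1,\quad \pi^T\mathbf 1\le4N,\quad \sum_{a\in S}\pi_a\le8s. \tag{5.1}
$$
Also, (2.1) gives
$$
\sum_v\sigma_vf(v)^2\le2\|f\|_L^2. \tag{5.2}
$$

The *reversed walk* has the substochastic transition matrix $P^*=\Pi^{-1}P^T\Pi$, and $L^T=\Pi(I-P^*)$. For a walk of either kind, its *occupation vector* $\xi$ is defined by letting $\xi(v)$ be the number of visits to $v$ divided by $\pi_v$. An initial distribution may have mass less than $1$, in which case the walk is empty with the remaining probability.

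**Lemma 5.1.** *Let $\xi$ be the occupation vector of the $P$-walk started from $p$, and put $x=H^Tp$.*

*(i) $\mathbb E\xi=x$, and $\mathbb E\xi(v)^k\le k!\,\mu^{k-1}x(v)$ for every integer $k\ge1$.*

*(ii) For every $f$, $\mathbb E(\xi^TLf)^2\le2\|x\|_\infty\|f\|_L^2+\sum_vp(v)f(v)^2$.*

*(iii) If at most $s$ such vectors $\xi_a$ satisfy $\sum_a\mathbb E\xi_a\le2\cdot\mathbf 1$, then $\sum_a\mathbb E\|\xi_a\|_L^2\le6N$.*

*The same statements hold for reversed walks, with $L$ and $H$ transposed.*

*Proof.* The vector of expected visit counts is $G^Tp=\Pi x$. Lemma 2.3 with $b=H_{vv}\le\mu$ gives (i).

Put $r=(I-P)f$. Then $\xi^TLf$ is the sum of $r$ along the walk. By the Markov property, its second moment is $\sum_u\pi_ux(u)(2r(u)f(u)-r(u)^2)$. Drop the last term, and use the identity
$$
2\pi_ur(u)f(u)=\sum_vw_{uv}(f(u)-f(v))^2+(Lf^2)(u),
$$
where $f^2$ is the entrywise square. Since $x^TL=p^T$, we obtain
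$$
\mathbb E(\xi^TLf)^2\le\sum_{u,v}x(u)w_{uv}(f(u)-f(v))^2+\sum_vp(v)f(v)^2. \tag{5.3}
$$
This gives (ii).

Let $(f_i)$ be an orthonormal basis for $\|\cdot\|_L$. Expand the right factor of $\xi^TL\xi$ in this basis. The Cauchy–Schwarz inequality then gives $\|\xi\|_L^2\le\sum_i(\xi^TLf_i)^2$. By (5.2), $\sum_if_i(v)^2\le2\mu$. Summing (5.3) over $i$ and $a$ yields the bound $4|V|+2s\mu\le6N$.

Reversing all edges preserves $\|\cdot\|_L$ and the diagonal of $H$, so the same proof applies to $P^*$. ∎

**Theorem 5.1.** *For an admissible triple, $\operatorname{tr}G(S)$ can be estimated in expected time $\widetilde O(m'+NT)$ with mean square error $\widetilde O(N/(gT^2))$.*

*Proof.* By (5.1), the numbers
$$
\mu\pi_a+\|x_a\|_1+\|y_a\|_1+\pi^Tx_a\qquad(a\in S)
$$
have average at most $15\mu$. They are found by computing $H\mathbf 1$, $H^T\mathbf 1$ and $H\pi$. We can therefore find $S'\subseteq S$ with $|S'|\ge s/2$ on which they are at most $31\mu$.

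It suffices to estimate $\sum_{a\in S'}\pi_aH_{aa}$. We then start again with $S\setminus S'$, recomputing $\mu$ and $\pi$, and finish after $O(\lambda)$ repetitions. From now on $a$ ranges over $S'$, so $1\le\pi_a\le31$.

For arbitrary vectors $x,y$,
$$
\Phi_a(x,y):=x(a)+y(a)-x^TLy=H_{aa}-(x-x_a)^TL(y-y_a). \tag{5.4}
$$
We construct sparse random approximations of $x_a$ and $y_a$, bound the last term in (5.4), and evaluate $\sum_a\pi_a\Phi_a$ using Section 4.

By (5.1), running $T$ walks of each kind from every $a$ takes $T\sum_a\pi^T(x_a+y_a)\le12NT$ expected steps. The same bound applies to any walks whose expected occupation vectors are at most $x_a$ and $y_a$. It also bounds the expected total support of the occupation vectors.

*Common construction for $\mu\le T/g^2$.* Put $\theta=\sqrt{\mu/T}$, so that $\mu/T\le\theta\le1/g$. Average $O(\lambda T)$ preliminary walks from each $a$. By Lemma 5.1(i) and Bernstein's inequality, with high probability every $x_a(v)$ is estimated within $(x_a(v)+\theta)/4$. Reversed walks do the same for $y_a(v)$.

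Let $\Omega_a$ consist of $a$ and the vertices at which either estimate exceeds $\theta/2$. Then $x_a,y_a\le\theta$ outside $\Omega_a$, and $\max\{x_a,y_a\}>\theta/5$ on $\Omega_a\setminus\{a\}$. Hence $|\Omega_a|=O(\mu/\theta)$ and
$$
\sum_a|\Omega_a|^2=O(NT).
$$
Within the time bound we can therefore compute
$$
x_a^0=L(\Omega_a)^{-T}e_a,\qquad y_a^0=L(\Omega_a)^{-1}e_a.
$$
Put $p_a=e_a-L^Tx_a^0$ and $q_a=e_a-Ly_a^0$. By Lemma 2.4, these are nonnegative vectors of mass at most $1$. The remainders $x_a^1=x_a-x_a^0=H^Tp_a$ and $y_a^1=y_a-y_a^0=Hq_a$ satisfy
$$
0\le x_a^1,\,y_a^1\le\theta\mathbf 1,\qquad \|x_a^1\|_L^2,\ \|y_a^1\|_L^2\le\theta. \tag{5.5}
$$

We can sample from $p_a$ without listing it. Indeed, $p_a(v)=\sum_{u\in\Omega_a}x_a^0(u)w_{uv}$ for $v\in V\setminus\Omega_a$, and this set is a union of at most $|\Omega_a|+1$ index intervals. Prefix sums of the rows of $L$ give the masses of the $O(|\Omega_a|^2)$ pairs consisting of a row and an interval. Each sample then takes $\widetilde O(1)$ time. The same applies to $q_a$.

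Let $\hat x_a$ be the mean occupation vector of $T$ fresh walks from $p_a$. Let $\hat y_a$ be that of $T$ reversed walks from $q_a$. All these walks are independent. Put
$$
\bar x_a=x_a^0+\hat x_a,\qquad \bar y_a=y_a^0+\hat y_a,\qquad d_a=\bar x_a-x_a.
$$
Lemma 5.1 and (5.5) give
$$
\sum_a\mathbb E\|d_a\|_L^2\le6N/T,\qquad \mathbb E\,d_a(v)^2\le2\theta\mu/T, \tag{5.6}
$$
and likewise for $\bar y_a-y_a$.

Given all the $\hat x_a$, the errors $d_a^TL(\bar y_a-y_a)$ are independent and have mean zero. By Lemma 5.1(ii) for reversed walks, each has conditional variance at most
$$
\frac1T\Bigl(2\theta\|d_a\|_L^2+\sum_vq_a(v)d_a(v)^2\Bigr).
$$
Using (5.6) and $s\mu=N$, we conclude that
$$
\mathbb E\Bigl(\sum_a\pi_a\bigl(\Phi_a(\bar x_a,\bar y_a)-H_{aa}\bigr)\Bigr)^2=O\Bigl(\frac{\theta N}{T^2}\Bigr)=O\Bigl(\frac N{gT^2}\Bigr). \tag{5.7}
$$
The evaluation of $\sum_a\pi_a\Phi_a(\bar x_a,\bar y_a)$ depends on $\mu$.

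*Case 1: $\mu\le g$.* For each $a$, redraw the batch of forward walks until $\pi^T\hat x_a\le62\mu$. Each attempt succeeds with probability at least $1/2$. This at most doubles the expected cost and the bounds (5.6). The vectors $\hat y_a$ remain independent and unbiased, so (5.7) still holds.

Lemma 5.1(i), (5.1) and $\mu\le T$ give $\mathbb E\exp(\frac12\sum_a\hat y_a(v))\le e^2$. So, with high probability, $\sum_a\bar y_a(v)=O(\lambda)$ for every $v$.

Since $L=\Pi-\Pi P$, every term of $\sum_a\pi_a\Phi_a$ can be computed directly except
$$
\sum_a\pi_a\bar x_a^T\Pi P\bar y_a=\operatorname{tr}(XPY).
$$
Here $X$ has rows $\pi_a\bar x_a^T\Pi$, and $Y$ has columns $\bar y_a$. Their row sums are $O(\mu)$ and $O(\lambda)$, respectively. After rescaling, Lemma 4.1 gives variance $\widetilde O(\mu^2N/(g^3T^2))=\widetilde O(N/(gT^2))$.

*Case 2: $g<\mu\le T/g^2$.* Expanding (5.4) gives
$$
\Phi_a(\bar x_a,\bar y_a)=y_a^0(a)+p_a^T\hat y_a+q_a^T\hat x_a-\hat x_a^TL\hat y_a.
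$$
Estimate $p_a^T\hat y_a$ using $\lceil\mu T\rceil$ samples from $p_a$. This takes $O(NT)$ samples in all. Since $\mathbb E\hat y_a(v)^2\le\theta^2+2\theta\mu/T\le3\theta^2$, the total sampling variance is
$$
O\Bigl(\frac{s\theta^2}{\mu T}\Bigr)=O\Bigl(\frac N{\mu T^2}\Bigr).
$$
Treat $q_a^T\hat x_a$ in the same way.

By (5.5) and (5.6), the sums $\sum_a\|\hat x_a\|_L^2$ and $\sum_a\|\hat y_a\|_L^2$ each have mean at most $s\theta+6N/T\le7N/\sqrt{\mu T}$. They are independent given the sets $\Omega_a$. Lemma 4.2 with $M=NT$ therefore estimates $\sum_a\pi_a\hat x_a^TL\hat y_a$ with mean square error $\widetilde O(N/(\mu T^2))$. Since $\mu>g$, these errors are small enough.

*Case 3: $\mu>T/g^2$.* Here $s<Ng^2/T$, and we solve the local systems in a sparsifier. Take $L'$ from Lemma 2.2 with $\eta=T^{-1/5}/6$, and put $\widetilde L=L'+\eta\operatorname{diag}(\sigma)$. By (5.2),
$$
|f^T(\widetilde L-L)f'|\le3\eta\|f\|_L\|f'\|_L,\qquad \tfrac12\|f\|_L^2\le f^T\widetilde Lf\le\tfrac32\|f\|_L^2.
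$$
Let $\tilde x_a=\widetilde L^{-T}e_a$ and $d=\tilde x_a-x_a$. We have $d^T\widetilde Ld=x_a^T(L-\widetilde L)d$ and $\|x_a\|_L^2=x_a(a)\le1$. Hence $\|d\|_L\le6\eta$, and (5.2) gives $\tilde x_a(a)\le3$. Also $\tilde x_a(a)\ge1/\widetilde L_{aa}\ge1/47$. Finally, $\widetilde L^T\mathbf 1\ge\eta\mathbf 1_S$ implies $\sum_a\tilde x_a\le\eta^{-1}\mathbf 1$.

The walk with matrix $I-\operatorname{diag}(\widetilde L)^{-1}\widetilde L^T$ has hitting probabilities $h_a=\tilde x_a/\tilde x_a(a)$, and its row deficiencies are moderate. Apply Lemma 3.1 to this walk, with $W=47/\eta$ and threshold $\eta^2$. Put $f_a=\widetilde L(\Omega_a)^{-T}e_a$. The cost is $\widetilde O(N\eta^{-5})=\widetilde O(NT)$. Lemma 2.4 gives $\|\tilde x_a-f_a\|_L^2\le6\eta^2$, so
$$
\|f_a-x_a\|_L=O(\eta).
$$

Let $\hat y_a$ be the mean occupation vector of $T$ reversed walks from $a$, for the original matrix $L$. Use $\Phi_a(f_a,\hat y_a)$ in (5.4). By Lemma 5.1(ii) and (5.2), the resulting total mean square error is
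$$
O(s\eta^2/T)=O(Ng^2T^{-12/5})=O(N/(gT^2)).
$$
Moreover, $\sum_a\|f_a\|_L^2=O(s)$ and $\sum_a\mathbb E\|\hat y_a\|_L^2\le s+6N/T$. Lemma 4.2 with $M=NT$ evaluates $\sum_a\pi_af_a^TL\hat y_a$ with mean square error $\widetilde O(Ng^4/T^3)$. This is $\widetilde O(N/(gT^2))$ because $g^5\le T$. ∎

For very sparse matrices there is a simpler estimator.

**Theorem 5.2.** *For an admissible triple and moderate $\theta<1$, $\operatorname{tr}G(S)$ can be estimated in expected time $\widetilde O(m'/\theta+NT)$ with mean square error $O(N\theta^2/T)$.*

*Proof.* We have $h_a\le Ge_a\le2h_a$ for $a\in S$. Apply Lemma 3.1 with $W=2$. Compute $f_a=(I-P(\Omega_a))^{-1}e_a$ and $q_a=e_a-(I-P)f_a$ explicitly.

Then $G_{aa}-f_a(a)$ is the expected sum of $q_a$ along the $P$-walk from $a$. Lemma 2.4 gives $Gq_a\le2\theta\mathbf 1$. By Lemma 2.3, this sum has second moment at most $8\theta^2$. Average $T$ independent walks for each $a$. By (3.5), their expected total length is at most $NT$. ∎

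## 6 The determinants of $H$-matrices and their applications

**Theorem 6.1.** *Let $A\in\mathbb R^{n\times n}$ be an $H$-matrix with $m$ nonzero entries. Let $\kappa$ satisfying (1.2) and $0<\varepsilon<1$ be given. There is a randomized algorithm that achieves (1.1) with probability at least $3/4$ in*
$$
\widetilde O\Bigl(m+\min\Bigl\{n\,(n/\varepsilon^2)^{12/(27-\omega)},\ (mn/\varepsilon)^{2/3}\Bigr\}\Bigr) \tag{6.1}
$$
*operations. In particular, $\widetilde O(m+n^{61/41}\varepsilon^{-40/41})$ operations suffice. The sign of $\det A$ is that of $\prod_ia_{ii}$.*

*Proof.* The proof of Lemma 2.5 gives the sign, and that lemma reduces the problem to matrices $I-P$ satisfying (2.2). Apply Theorem 3.1. By Schur's formula,
$$
\log\det(I-P)=\sum_{j<J}\log\det(I-R_j)-\sum_b\log z_b(b).
$$

Fix $j$. For $0<t\le1$, let $P_t$ be $P'(V_j)$ with its rows in $S_j$ multiplied by $t$. The Schur complement of $I-P_t$ onto $S_j$ is $I-tR_j$. Put
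$$
\phi(t)=\sum_{a\in S_j}\bigl((I-P_t)^{-1}\bigr)_{aa}=\operatorname{tr}(I-tR_j)^{-1}.
$$
Then
$$
-\log\det(I-R_j)=\int_0^1\frac{\phi(t)-|S_j|}{t}\,dt.
$$
The integrand is $\sum_{k\ge1}t^{k-1}\operatorname{tr}R_j^k$, where $0\le\operatorname{tr}R_j^k\le n4^{-k}$. Gauss–Legendre quadrature with $r=O(\lambda)$ nodes therefore has error $O(n4^{-2r})$, which is negligible. Its weights are positive with sum $1$, and its nodes are at least a constant times $r^{-2}$. So we need $\widetilde O(1)$ values $\phi(t)$ in all, and their errors are amplified by only $\widetilde O(1)$.

Since $P_t\le P'(V_j)$, the inequalities (3.5) hold for $P_t$. After the rounding in item 2 below, $(P_t,S_j,N)$ is admissible, with $N=\widetilde O(n)$ and $m'=\widetilde O(m)$. Theorem 5.1 gives total mean square error $\widetilde O(nT^{-(27-\omega)/12})$. This is at most $\varepsilon^2/1000$ for a suitable
$$
T=\widetilde O\bigl((n/\varepsilon^2)^{12/(27-\omega)}\bigr),
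$$
which gives the first bound in (6.1).

For the second bound, use Theorem 5.2 with $T=\lceil m/(n\theta)\rceil$. The time is $\widetilde O(m/\theta)$ and the mean square error is $\widetilde O(n^2\theta^3/m)$. Take $\theta$ to be $(m\varepsilon^2/n^2)^{1/3}$ divided by a suitable power of $\lambda$.

Stop the algorithm if it exceeds a large constant multiple of its expected time bound. Markov's inequality, applied to the time and to the squared error, together with Theorem 3.1 for the two matrices $P$, gives success probability at least $3/4$.

It remains to allow inexact solves. By Lemma 2.1, all solutions can be computed with entrywise error $\zeta=2^{-c\lambda}$, for any fixed $c$. They are used in four ways.

1. The threshold tests in Lemma 3.1, in step 2 of a round, and in the choice of $S'$ have slack. So does the condition on $\pi$. These steps remain valid as stated.

2. The sets $\Omega_b$ define $P'$ exactly, and we compute it within $\zeta$. Subtract $\zeta$ from the computed entries, and delete those that are then below $\zeta$. The resulting matrix lies between $0$ and $P'$, so (2.2) and parts (ii) and (iii) of Theorem 3.1 persist. Its nonzero entries are moderate. The log-determinant changes by $O(n^2\kappa\zeta)$. Since $z_b(b)\ge1$, the sum $\sum_b\log z_b(b)$ changes by $O(n\zeta)$.

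3. Replace $x_a^0$, $y_a^0$, and the vectors $f_a$ of Theorem 5.2 by nonnegative underestimates. Continue to define $p_a$ and $q_a$ as zero on $\Omega_a$, and by the same formulas outside it. These vectors then only decrease, so the sampling bounds persist. The quantities being estimated change by $\zeta2^{O(\lambda)}$ in root mean square, by Lemma 5.1(i).

4. Case 3 of Theorem 5.1 uses only the sparsity of $f_a$ and the bound $\|f_a-x_a\|_L=O(\eta)$. Both persist.

For large $c$, all these additional errors are negligible. ∎

Taking the median of independent runs reduces the failure probability exponentially. For the matrices studied in [1], no estimate of an inverse needs to be supplied.

**Corollary 6.1.** *Let $A$ be a real $SDD_1$ matrix. In the notation of Definition 2.2, put*
$$
\delta=\min\Bigl\{\min_{r_i\ge1}(1-r_i'),\ \min_{r_i<1}(1-r_i)\Bigr\},\qquad \varrho=\max\{1,r_1,\dots,r_n\},
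$$
*omitting a minimum over an empty set. Then Theorem 6.1 holds with $\kappa=2\varrho/\delta^2$.*

*Proof.* Let $z_i=\min\{1,r_i\}+\delta/\varrho$, so that $0<z_i\le2$. Then
$$
((I-|B|)z)_i=\min\{1,r_i\}-r_i'+(\delta/\varrho)(1-r_i).
$$
If $r_i<1$, this is at least $\delta^2/\varrho$, since $r_i'\le r_i$. If $r_i\ge1$, it is at least $\delta/\varrho$. Hence $I-|B|$ is an $M$-matrix and $(I-|B|)^{-1}\mathbf 1\le(\varrho/\delta^2)z$. ∎

**Corollary 6.2.** *For a connected graph with $n$ vertices and $m$ edges, each of the following can be approximated within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$, in the time (6.1).*

*(i) The total weight of the spanning trees of an undirected graph with weights in $[1,U]$. The hidden factors are powers of $\log(mU/\varepsilon)$.*

*(ii) The number of Eulerian tours of an unweighted Eulerian digraph. The hidden factors are powers of $\log(m/\varepsilon)$.*

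*Proof.* Let $A$ be the Laplacian with the row and column of one root deleted. This is an $M$-matrix. The norm in (1.2) is the largest expected time for the random walk to reach the root. The standard hitting time bounds give $\kappa=2mnU$ in (i) and $\kappa=mn$ in (ii).

The first quantity equals $\det A$, by the matrix-tree theorem. The second equals $\det A\cdot\prod_v(\deg^+(v)-1)!$, by the BEST theorem. ∎

**Remark 1.** For fixed $\varepsilon$ and polynomially bounded $\kappa$, the running time is nearly linear whenever $m\ge n^{61/41}$. Fast multiplication enters only through Lemma 4.1. With $\omega=3$, the proof gives $\widetilde O(m+n^{3/2}/\varepsilon)$ for all real $H$-matrices.

**Remark 2.** The result counts arithmetic operations, and we do not analyze bit complexity. The logarithmic factors are large, so no claim is made about practical speed. We have not optimized the exponent $61/41$, and we prove no lower bound.
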